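\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\xb}{\mathbf x}
\newcommand{\cb}{\mathbf c}
\newcommand{\eb}{\mathbf e}
\newcommand{\vb}{\mathbf v}
\newcommand{\zb}{\mathbf z}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\irm}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diam}{diam}

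\title{The Exact Trade-off Between Sobolev Accuracy and Output Weights\\ in Random Fourier Feature Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature solvers for partial differential equations sample a hidden layer once and fit the output weights, usually with a penalty on their norm. Chen, Liao and Zhong bounded the $H^1$ approximation error of $N$ features by a quantity of Monte Carlo order. For Fourier features drawn from a fixed density that behaves like $e^{-\|\om\|^p}$, we determine the worst-case error over the unit ball of the kernel space up to a factor $N^{o(1)}$. We do so for every $p>0$, every polynomial bound on the output weights, every bounded convex domain and every Sobolev norm of integer order. There is a transition at exponential tails. For $p<1$ the error is $N^{-1/2+o(1)}$, and polynomially large weights do not help. For $p=1$ the exponent is a constant larger than $1/2$, given by a complete elliptic integral when the weights have Monte Carlo size. For $p>1$, which includes the Gaussian kernel, the exponent grows like $\log\log N$, and we find both its leading and its constant term. In each case the domain enters only through its diameter.
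\end{abstract}

\section{Introduction}
Many mesh-free solvers for partial differential equations (PDEs) use a shallow network whose hidden weights are random and frozen. When these weights come from the spectral measure $\rho$ of a kernel, the network is a random feature model \cite{RR}, and its natural target class is the reproducing kernel Hilbert space (RKHS) $\Fc(\rho)$. A PDE loss contains derivatives, so the approximation error has to be measured in Sobolev norms.

Chen, Liao and Zhong \cite{CLZ} recently gave such an estimate. Under an additional moment condition on $f\in\Fc(\rho)$, they show that $N$ features drawn from $\rho$ approximate $f$ in $H^1$ with error of order $B_N/\sqrt N$. Here $B_N$ bounds the gradients of the sampled features, and it is of order $\sqrt{\log N}$ for Gaussian weights. The output vector $\cb$ in their proof has norm of order $N^{-1/2}$. This is a useful property, since their solver minimizes or penalizes $\|\cb\|_2$ and since large weights amplify rounding errors.

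We ask what the best possible estimate is for the same sampling scheme, and how much it improves when the constraint is relaxed to $\|\cb\|_2\lesssim N^{\beta-1/2}$. Our contributions are the following.
\begin{itemize}
\item[(I)] For Fourier features with a density like $e^{-\|\om\|^p}$, we prove that the worst-case error is $N^{-\kappa+o(1)}$, with an explicit $\kappa$, for all $p>0$ and $\beta\ge0$ (Theorem~\ref{thm:main}). The upper bound holds in $W^{m,\infty}$, for all of $\Fc(\rho)$ on a single event, and with no additional moment condition. It beats the Monte Carlo exponent exactly when $p\ge1$.
\item[(II)] The matching lower bound holds already in $L^1$, for a target chosen before the features are drawn.
\item[(III)] We obtain the sharp rate for the product features proposed in \cite{CLZ} (Corollary~\ref{cor:product}).
\item[(IV)] For arbitrary features, we note that the factor $B_N$ can be removed from the bound of \cite{CLZ} (Proposition~\ref{prop:general}).
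\end{itemize}
Section~\ref{sec:bg} sets up the problem and recalls some potential theory. Section~\ref{sec:main} contains the error bounds and their proofs. Section~\ref{sec:ex} treats particular kernels and product features, and Section~\ref{sec:end} lists open questions.

\subsection{Related Work}
For features drawn from $\rho$ itself, the standard bounds on the RKHS have order $N^{-1/2}$ up to logarithms \cite{Bach,RudiRosasco,LN,CLZ}. Bach \cite{Bach} showed that sampling from a leverage score distribution gives rates governed by the eigenvalues of the kernel. Ming and Yu \cite{MY2} and Chen, Luo and Peng \cite{CLP} extended this to Sobolev norms. In particular, \cite{MY2} obtains stretched exponential rates for target classes like ours, using leverage scores or uniform distributions on growing windows. These rates are faster than ours, but the sampling law changes with $N$. Our lower bound shows that they are impossible for samples from $\rho$ with polynomially bounded weights. Other related results are the one-dimensional spectral rates of \cite{MY1}, and the optimal Sobolev rates of Fu and Wang \cite{FW} for sigmoidal features with a growing inner scale and polynomially bounded weights. Avron et al.\ \cite{Avron} proved that Gaussian sampling misses important high frequencies on specially constructed data sets. We are not aware of an earlier determination of the trade-off studied here.

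The work closest to ours in method is that of Batenkov, Demanet and Mhaskar \cite{BDM}, who use weighted potential theory to extrapolate entire functions from noisy samples under a window $e^{-|t|^p}$. The potential $U$ in Lemma~\ref{lem:barrier} comes from the theory of Mhaskar--Saff and Rakhmanov \cite{MS,Rakh}. Widom \cite{Widom} found a similar division into three regimes, with elliptic integrals at exponential tails, for the eigenvalues of convolution operators on an interval. The duality between random features and sampling appears in \cite{Bach,CLW,CLP}, and our use of the matrix Chernoff bound follows \cite{CDL}. The main step here is to construct one subharmonic function that accounts for both the sampled frequency range and the size of the domain. The maximum principle turns it into the upper bound, and H\"ormander's $\bar\partial$ estimate turns it into the lower bound.

\subsection{Notation}
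Vectors are in boldface, $\|\cdot\|_2$ is the Euclidean norm, and $\langle\zb,\xb\rangle=\sum_j z_jx_j$ for real $\xb$. An arbitrary fixed norm on $\R^d$ is written $\|\cdot\|$, and $\|\cdot\|_*$ is its dual. The norm of $W^{m,q}(X)$ is $\|\cdot\|_{m,q}$. Throughout, $L=\log N$. Positive constants $C,c$ may change from line to line. They may depend on all the fixed data, including $d$, but not on $N$, the target or the sample.

\section{Background}\label{sec:bg}
This section defines the approximation problem and collects the analytic facts that we use.

\subsection{Random Features}
Let $\varphi(\xb,\theta)$ be a feature on $X\subset\R^d$ and let $\rho$ be a probability measure on the parameters. The space $\Fc(\rho)$ consists of the functions
\begin{equation}\label{eq:rep}
f=\int\alpha(\theta)\varphi(\cdot,\theta)\,d\rho(\theta),\qquad\alpha\in L^2(\rho),
\end{equation}
and $\|f\|_{\Fc(\rho)}$ is the least possible value of $\|\alpha\|_{L^2(\rho)}$. Given independent samples $\theta_1,\dots,\theta_N$ from $\rho$, we write
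\[
f^\sharp_\cb=\sum_{k=1}^Nc_k\varphi(\cdot,\theta_k).
\]
The main theorem of \cite{CLZ} assumes that $|\varphi|\le1$ and $M^2=\int|\alpha|^2\|\nabla\varphi\|_{L^2}^2\,d\rho<\infty$. It also assumes that the partial derivatives of the sampled features are bounded by $B_N(\delta)$ with probability $1-\delta/2$. It states that, with probability $1-\delta$, some $\cb$ satisfies
\begin{equation}\label{eq:CLZ}
\|f-f_\cb^\sharp\|_{H^1}\le12\bigl(1+MB_N(\delta)\bigr)\|f\|_{\Fc(\rho)}\log(2/\delta)\sqrt{|X|/N}.
\end{equation}

By \emph{Fourier features} we mean either $e^{\irm\langle\om,\xb\rangle}$, with complex scalars, or $\cos(\langle\om,\xb\rangle+b)$, with real scalars. Here $\theta=(\om,b)$, and $b$ is uniform on $[0,2\pi]$ and independent of $\om$. We also write $\rho(\om)$ for the density of $\om$. Our object of study is the random quantity
\begin{equation}\label{eq:E}
E_N(\Lambda)=\sup_{\|f\|_{\Fc(\rho)}\le1}\ \min_{\|\cb\|_2\le\Lambda/\sqrt N}\|f-f^\sharp_\cb\|_{m,q}.
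\end{equation}
The Monte Carlo weights $c_k=\alpha(\theta_k)/N$ correspond to $\Lambda\approx1$.

\subsection{Potential Theory}
For $s>0$ let $g_s$ be the Green function of $\C\setminus[-s,s]$ with pole at infinity, extended by zero to $[-s,s]$. It is continuous and subharmonic on $\C$, and harmonic off $[-s,s]$. For real $|t|\ge s$ it equals $\arcosh(|t|/s)$. Moreover,
\begin{equation}\label{eq:green}
\begin{gathered}
|z|\le se^{g_s(z)},\qquad |g_s(z)-g_s(z')|\le C|z-z'|^{1/2}s^{-1/2},\\
g_s(z)=\log(2|z|/s)+O(s^2/|z|^2)\quad\text{for }|z|\ge2s.
\end{gathered}
\end{equation}
The H\"older bound follows by integrating $|\nabla g_s|=|z^2-s^2|^{-1/2}$ along a segment. We also use two standard facts.
\begin{itemize}
\item[(P1)] Let $v$ be subharmonic and bounded above on a plane domain whose boundary contains a segment. If $\limsup v\le A$ at every finite boundary point, then $v\le A$ in the domain \cite[Theorem 3.6.9]{Ransford}.
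\item[(P2)] Let $v$ be continuous on $\C$ with $v(\bar z)=v(z)$. If $v$ is harmonic and nondecreasing in $\Im z$ on the upper half-plane, then $v$ is subharmonic on $\C$.
\end{itemize}
For (P2), note that $v(x+\irm(|y|+\eta))$ has a nonnegative distributional Laplacian and tends to $v$ locally uniformly as $\eta\downarrow0$.

\section{Main Results}\label{sec:main}
We first give a bound for arbitrary features and then find the exact rate for Fourier features.

\subsection{Approximation Error for General Features}
The next bound follows the truncation argument of \cite{LN,CLZ}, except that we truncate the vector $\alpha\varphi$ as well as the scalar $\alpha$.

\begin{proposition}\label{prop:general}
Let $f$ be given by \eqref{eq:rep}, where $\theta\mapsto\varphi(\cdot,\theta)\in H^1(X)$ is measurable and $M_1^2=\int|\alpha|^2\|\varphi\|_{H^1}^2\,d\rho<\infty$. For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ there is $\cb$ with
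\[
\|\cb\|_2\le\frac{3\|\alpha\|_{L^2(\rho)}}{\sqrt N},\qquad
\|f-f^\sharp_\cb\|_{H^1}\le7M_1\sqrt{\frac{\log(4/\delta)}N}.
\]
\end{proposition}

\begin{proof}
Normalize $\|\alpha\|_{L^2(\rho)}=1$ and put $t^2=N/\log(4/\delta)$. By Markov's inequality, the set $Y=\{|\alpha|\le t,\ \|\alpha\varphi\|_{H^1}\le tM_1\}$ has $\rho(Y^c)\le2/t^2$. Take $c_k=(\alpha\one_Y)(\theta_k)/N$. The Cauchy--Schwarz inequality gives $\|f-\mathbb Ef^\sharp_\cb\|_{H^1}\le\sqrt2M_1/t$. Theorem~\ref{thm:bern} gives $\|f_\cb^\sharp-\mathbb Ef^\sharp_\cb\|_{H^1}\le(4+\sqrt2)M_1/t$ with probability $1-\delta/2$. The variable $|\alpha|^2\one_Y$ and its second moment are both at most $t^2$. The same theorem therefore gives $N\|\cb\|_2^2\le5+\sqrt2$ with probability $1-\delta/2$.
\end{proof}

Under the assumptions of \eqref{eq:CLZ} we have $M_1^2\le|X|\,\|\alpha\|^2_{L^2(\rho)}+M^2$. Thus neither the factor $B_N(\delta)$ nor the hypothesis defining it is needed.

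\subsection{The Exact Rate for Fourier Features}
From now on the features are Fourier features and $X$ is nonempty, bounded, open and convex. We assume that, for some $p>0$,
\begin{equation}\label{eq:rho}
\bigl|\log\rho(\om)+\|\om\|^p\bigr|\le C\log(2+\|\om\|),\qquad\om\in\R^d.
\end{equation}
The norm absorbs the bandwidth, which may differ between coordinates. Put
\[
D=\sup_{\xb,\xb'\in X}\|\xb-\xb'\|_*,\qquad a=D/2.
\]
For $\beta\ge0$ we define an exponent $\kappa(L)$ in three cases.

\medskip\noindent\emph{Case $p<1$.} Set $\kappa(L)=1/2$.

\medskip\noindent\emph{Case $p=1$.} For $0<\mu\le\tanh(\pi a)$ and $1<x<1/\mu$, let
\begin{equation}\label{eq:phi}
y(x)=\sqrt{\frac{1-\mu^2x^2}{x^2-1}},\qquad
\phi(x)=\frac{\arctan y(x)}\pi+\frac{\pi a-\artanh\mu}{\pi\mu}\,y(x).
\end{equation}
The integral $\int_1^{1/\mu}(\phi-\frac12)_+\,dx$ is continuous and strictly decreasing in $\mu$. It vanishes at $\mu=\tanh(\pi a)$ and tends to infinity as $\mu\to0$. Choose the $\mu$ for which it equals $\beta$, and set
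\begin{equation}\label{eq:k1}
\kappa(L)=\frac12+\int_1^{1/\mu}\min\Bigl\{\phi(x),\frac12\Bigr\}\,dx.
\end{equation}
This is a constant larger than $1/2$.

\medskip\noindent\emph{Case $p>1$.} Let
\begin{equation}\label{eq:tau}
\gamma=\int_0^1\frac{s^{p-1}\,ds}{\sqrt{1-s^2}},\qquad
I(x)=\int_1^x\arcosh\frac xs\;ps^{p-1}ds,\qquad
\tau=1+\inf_{x>1}\frac{2\gamma\beta+I(x)}{\arcosh x},
\end{equation}
and set
\begin{equation}\label{eq:kp}
\kappa(L)=\frac\tau{2\gamma}\log\frac{4\tau L^{1-1/p}}{e\gamma D}+\frac1{2p\gamma}-\beta.
\end{equation}
If $\beta=0$ then $\tau=1$, because $I(x)\le(x^p-1)\arcosh x$. If $\beta>0$ the infimum is attained, because the quotient tends to infinity at both ends.

\begin{theorem}[Sharp approximation error]\label{thm:main}
Assume \eqref{eq:rho}. Fix $\beta\ge0$, $\Lambda_0>1$, an integer $m\ge0$ and $1\le q\le\infty$, and put $\Lambda=\Lambda_0N^\beta$. There is $c_0>0$, depending only on $p$, such that the following hold for all sufficiently large $N$.
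\begin{itemize}
\item[(a)] With probability at least $1-\exp(-e^{\sqrt L/2})$, every $f\in\Fc(\rho)$ admits a vector $\cb$ with
\[
\|\cb\|_2\le\frac{\Lambda}{\sqrt N}\|f\|_{\Fc(\rho)},\qquad
\|f-f^\sharp_\cb\|_{m,q}\le N^{-\kappa(L)+L^{-c_0}}\|f\|_{\Fc(\rho)}.
\]
\item[(b)] There is a nonrandom $f_N$ with $\|f_N\|_{\Fc(\rho)}\le1$ such that, with probability at least $1-e^{-\sqrt L/2}$,
\[
\min_{\|\cb\|_2\le\Lambda/\sqrt N}\|f_N-f^\sharp_\cb\|_{L^1(X)}\ge N^{-\kappa(L)-L^{-c_0}}.
\]
\end{itemize}
In particular, $E_N(\Lambda_0N^\beta)=N^{-\kappa(\log N)+o(1)}$ with probability tending to one.
\end{theorem}

The proof occupies the next four subsections. The samples fill the ball $\|\om\|^p\le L$, up to a thin layer, and miss its exterior. By duality, the error is decided by how large a Fourier transform can be outside this ball when it is small inside.

\subsection{Duality and Sampling}
For a bounded linear functional $\ell$ on $W^{m,q}(X)$, define
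\[
T\ell(\theta)=\ell(\varphi(\cdot,\theta)),\qquad\hat\ell(\zb)=\ell(e^{\irm\langle\zb,\cdot\rangle}).
\]
In the real case $\ell$ is extended complex-linearly. The function $\hat\ell$ is entire on $\C^d$, and
\begin{equation}\label{eq:type}
|\hat\ell(\zb)|\le C\|\ell\|(1+\|\zb\|_2)^m\sup_{\xb\in X}|e^{\irm\langle\zb,\xb\rangle}|.
\end{equation}
For complex features $T\ell=\hat\ell$. For cosine features $T\ell=\Re(e^{\irm b}\hat\ell)$, whose mean square in $b$ is $|\hat\ell|^2/2$.

We write $\|v\|_\rho$ for the $L^2(\rho)$ norm, $\|v\|_{\rho,Y}=\|v\one_{\om\in Y}\|_\rho$, and $\|v\|_{\rho_N}^2=N^{-1}\sum_k|v(\theta_k)|^2$.

\begin{lemma}\label{lem:dual}
$E_N(\Lambda)=\sup_{\|\ell\|\le1}\bigl(\|T\ell\|_\rho-\Lambda\|T\ell\|_{\rho_N}\bigr)$.
\end{lemma}

\begin{proof}
The set $\{f_\cb^\sharp:\|\cb\|_2\le\Lambda/\sqrt N\}$ is compact and convex, and the maximum of $\Re\ell$ on it is $\Lambda\|T\ell\|_{\rho_N}$. By the Hahn--Banach theorem, its distance to $f$ is $\sup_{\|\ell\|\le1}(\Re\ell(f)-\Lambda\|T\ell\|_{\rho_N})$. All moments of $\rho$ are finite, so \eqref{eq:rep} is a Bochner integral in $W^{m,q}(X)$ and $\ell(f)=\int\alpha\,T\ell\,d\rho$. Now take the supremum over $\|\alpha\|_\rho\le1$.
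\end{proof}

Put $w(\om)=e^{-\|\om\|^p/2}$. Tile $\R^d$ by cubes of side $L^{-2}$. Let $\mathcal Q$ be the family of cubes that meet $\{\|\om\|^p\le L^2\}$, and let $S$ be the union of those that meet $\{\|\om\|^p\le L-\sqrt L\}$. By \eqref{eq:rho} and polar coordinates,
\begin{equation}\label{eq:tail}
\int_{\|\om\|^p>s}(1+\|\om\|)^{2m}\,d\rho\le s^Ce^{-s}\qquad\text{for large }s.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $N$ be large. For all $\ell$ and all $\om\in Q\in\mathcal Q$,
\begin{equation}\label{eq:nik}
|\hat\ell(\om)|w(\om)\le L^C\bigl(\|T\ell\|_{\rho,Q}+e^{-L^2}\|\ell\|\bigr).
\end{equation}
With probability at least $1-\exp(-e^{\sqrt L/2})$, all $\ell$ satisfy
\begin{equation}\label{eq:samp}
\|T\ell\|_{\rho,S}\le\sqrt{\Lambda_0}\,\|T\ell\|_{\rho_N}+Ce^{-L^2}\|\ell\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\ell\|=1$ and $J=\lceil L^{2+2/p}\rceil$. Apply Cauchy's estimate to $z\mapsto\hat\ell(z\om)$ on $|z|=e$, using \eqref{eq:type}. On every cube of $\mathcal Q$, the function $\hat\ell$ then differs from its Taylor polynomial of degree $J$ at the origin by at most $C\exp(CL^{2/p}-J)\le e^{-L^2}$.

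Expansion in Legendre polynomials shows that every polynomial $P$ of degree at most $J$ satisfies $\sup_Q|P|^2\le(J+1)^{2d}|Q|^{-1}\int_Q|P|^2$. On $Q\in\mathcal Q$ the oscillation of $\|\om\|^p$ is at most $C$, and $L^{-C}\le\rho/w^2\le L^C$. Hence
\begin{equation}\label{eq:polynik}
|P(\om)|^2w(\om)^2\le L^C\|P\|_{\rho,Q}^2,\qquad\om\in Q.
\end{equation}
Applied to the Taylor polynomial, this gives \eqref{eq:nik}.

Let $\mathcal V$ be the space of functions $P\one_S$ in the complex case, or $\Re(e^{\irm b}P)\one_S$ in the real case, with $\deg P\le J$. Its dimension is at most $L^C$. By \eqref{eq:polynik}, each $v\in\mathcal V$ satisfies $\sup|v|^2\le L^CNe^{-\sqrt L}\|v\|_\rho^2$. Theorem~\ref{thm:chern} gives $\|v\|_\rho\le\sqrt{\Lambda_0}\|v\|_{\rho_N}$ on $\mathcal V$, except with probability $L^C\exp(-L^{-C}e^{\sqrt L})$. Replacing $\hat\ell$ by its Taylor polynomial proves \eqref{eq:samp}.
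\end{proof}

\subsection{An Extremal Subharmonic Function}
The next lemma is the source of the formulas for $\kappa$. Its constants do not depend on $r$.

\begin{lemma}\label{lem:barrier}
Let $p\ge1$ and let $r$ be large. Put $\lambda=r^p(\kappa(r^p)+\beta)$. Put $\Delta=0$ if $p=1$, and $\Delta=Cr^{2-p}$ with a suitable $C$ if $p>1$. There are $R>r$ and a subharmonic function $u$ on $\C$ with the following properties, where
\[
\Gamma=\{t\in\R:|t|\ge R\},\qquad\psi(t)=u(t)-|t|^p/2+\lambda\quad(t\in\R).
\]
\begin{itemize}
\item[(i)] $u$ is harmonic off $[-r,r]\cup\Gamma$, and $|u(z)-u(z')|\le r^C|z-z'|^{1/2}$ for $|z-z'|\le1$.
\item[(ii)] $u(z)-a|\Im z|$ is bounded and nonpositive on $\C$, and $u\ge-\Delta$ on $\Gamma$.
\item[(iii)] $-\Delta\le\psi\le0$ on $[-r,r]$, and $\psi\le\beta r^p$ on $\R$. Moreover, $\psi(t_0)\ge\beta r^p-\Delta$ for some $t_0\in[r,Cr]$.
\item[(iv)] If $\beta=0$ and $0<\xi\le1$, then $\psi(t)\le-c\,\xi^{3/2}r^p$ for $|t|\ge(1+\xi)r$.
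\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $p=1$.} We continue \eqref{eq:phi} analytically to the open first quadrant. There $(1-\mu^2z^2)/(z^2-1)$ lies in the lower half-plane, so $y(z)$ lies in the fourth quadrant. The principal arctangent maps the fourth quadrant into itself, so $\Im\phi\le0$. The boundary values are as follows.
\begin{itemize}
\item On $(0,1)$ we have $y=-\irm s$ with $s>1$, so $\Re\phi=1/2$.
\item On $(1,1/\mu)$ the function $\phi$ is positive and decreasing.
\item On $(1/\mu,\infty)$ and on the positive imaginary axis we have $y=-\irm s$ with $0<s<1$, so $\Re\phi=0$.
\end{itemize}
At infinity $y=-\irm\mu+O(|z|^{-2})$, and hence $\phi=-\irm a+O(|z|^{-2})$. The singularity of $\phi$ at $0$ is logarithmic, so $|\phi(z)|\le C(1+|z|^{-1/2}+|z-1|^{-1/2})$.

Define $u_1(z)=\Re\int_{1/\mu}^z\phi$ on the closed quadrant and extend it evenly across both axes. Put $u(z)=ru_1(z/r)$ and $R=r/\mu$. By reflection, $u_1$ is harmonic across the imaginary axis away from $0$, and across $\pm(1,1/\mu)$. Its derivative with respect to $\Im z$ in the quadrant is $-\Im\phi\ge0$, so it is subharmonic by (P2). Integrating the bound on $|\phi|$ gives (i).

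On $[0,\infty)$ the function $u_1$ is nondecreasing, and it vanishes on $[1/\mu,\infty)$. The expansion of $\phi$ at infinity shows that $u_1-a|\Im z|$ is bounded. Applying (P1) in each half-plane gives (ii).

By the choice of $\mu$ and \eqref{eq:k1}, we have $\kappa+\beta=\frac12+\int_1^{1/\mu}\phi$. Hence $u_1(1)=\frac12-\kappa-\beta$. It follows that $\psi=0$ on $[-r,r]$ and that
\[
\psi(rx)=r\int_1^x\Bigl(\Re\phi-\frac12\Bigr),\qquad x\ge1.
\]
The integrand is nonincreasing. The maximum of $\psi$ is therefore $\beta r$, and it is attained at some $x\in[1,1/\mu]$. This is (iii). If $\beta=0$, then $\frac12-\phi=\pi^{-1}\arctan(1/y)\ge c\sqrt{x-1}$ on $(1,1/\mu)$, while $\frac12-\Re\phi=\frac12$ beyond $1/\mu$. This gives (iv).

\smallskip
\emph{The case $p>1$.} Put $n=\tau r^p/(2\gamma)$ and $R=n/a$, so that $R/r\to\infty$. Consider the positive measure
\[
d\nu(s)=\frac1{2\gamma}\bigl(ps^{p-1}\,ds+(\tau-1)r^p\delta_r\bigr)\quad\text{on }(0,r],
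\]
which has mass $n$, and let $U(z)=\int g_s(z)\,d\nu(s)$. This function is subharmonic, and it is harmonic off $[-r,r]$. By \eqref{eq:green} it satisfies the H\"older bound in (i). Integration by parts gives $\int_0^1\arcosh(1/s)\,ps^{p-1}ds=\gamma$. Consequently $U(t)=|t|^p/2$ for $|t|\le r$, and
\begin{equation}\label{eq:U}
U(rx)-\frac{(rx)^p}2=\frac{r^p}{2\gamma}\bigl((\tau-1)\arcosh x-I(x)\bigr),\qquad x\ge1.
\end{equation}
By \eqref{eq:tau}, the maximum of \eqref{eq:U} is $\beta r^p$. It is attained at a point $x_0\ge1$ that does not depend on $r$.

On $\C\setminus\Gamma$ let $W=\sqrt{1-z^2/R^2}$, with $\Re W>0$. The function $\zeta=z/(R(1+W))$ maps $\C\setminus\Gamma$ conformally onto the unit disc, and the upper half-plane onto the upper half-disc. Set
\[
V(z)=-a\Re\int_0^z\zeta=n\Bigl(\Re W-1-\log\Bigl|\frac{1+W}2\Bigr|\Bigr).
\]
This function is harmonic off $\Gamma$ and extends to an even $a$-Lipschitz function on $\C$. Its derivative with respect to $\Im z$ is $a\Im\zeta$, so it is subharmonic by (P2). For $t>0$ we have $0\le\Re\zeta(t)\le\min\{t/R,R/t\}$. Hence
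\begin{equation}\label{eq:V}
-\frac{at^2}{2R}\le V(t)\le0,\qquad V'(t)\ge-\frac nt.
\end{equation}

Let $u=U+V-\lambda$. Property (i) holds by construction. Property (iii) follows from \eqref{eq:U} and \eqref{eq:V} with $t_0=rx_0$, since $r^2/R=O(r^{2-p})$. Property (iv) follows because $I$ is increasing and $I(1+\xi)\ge c\,\xi^{3/2}$.

It remains to prove (ii). By \eqref{eq:green},
\[
U(z)=n\log\frac{2|z|}r+\frac{r^p}{2p\gamma}+O\Bigl(\frac{nr^2}{|z|^2}\Bigr),\qquad|z|\ge2r.
\]
On $\Gamma$ we have $\Re W=0$ and $|1+W|=|t|/R$, so $V(t)=-n\log(e|t|/(2R))$. Definition \eqref{eq:kp} says exactly that
\[
\lambda=n\log\frac{4R}{er}+\frac{r^p}{2p\gamma}.
\]
Thus $u(t)=O(nr^2/t^2)$ on $\Gamma$. In particular $u\ge-\Delta$ there, and $u(t)\to0$ as $t\to\infty$. For $t>r$ we have $U'(t)=\int(t^2-s^2)^{-1/2}d\nu\ge n/t$, so $u$ is nondecreasing by \eqref{eq:V}. Hence $u\le0$ for $|t|\ge r$. On $[-r,r]$ we have $u\le r^p/2-\lambda\le0$, since $\kappa(r^p)\to\infty$. Finally, as $z\to\infty$, we have $n\Re W=a|\Im z|+o(1)$, and the logarithms in $U$ and $V$ cancel. So $u-a|\Im z|$ is bounded, and (P1) in each half-plane shows that it is nonpositive.
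\end{proof}

For the rest of the proof, fix $0<\vartheta<1/4$, with $\vartheta<|1-1/p|$ if $p\ne1$. Put $\epsilon=L^{-\vartheta}$ and $c_0=\vartheta/2$. We shall apply Lemma~\ref{lem:barrier} with $r^p=(1\pm\epsilon)L$. For either sign,
\begin{equation}\label{eq:scales}
\sqrt L+\Delta=o(\epsilon^2L),\qquad\lambda=(\kappa(L)+\beta)L+O(\epsilon L\log L).
\end{equation}
Note also that $\lambda=O(L\log L)$ and $\epsilon L\log L=o(L^{1-c_0})$.

\subsection{The Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We work on the event \eqref{eq:samp} and let $\|\ell\|\le1$. If $p<1$, then \eqref{eq:type} and \eqref{eq:tail} give $\|T\ell\|_{\rho,S^c}\le L^Ce^{\sqrt L/2}N^{-1/2}$. Together with \eqref{eq:samp} and Lemma~\ref{lem:dual}, this proves the claim.

Let $p\ge1$ and apply Lemma~\ref{lem:barrier} with $r^p=(1-\epsilon)L$. The ball $\|\om\|\le r$ lies in $S$, so \eqref{eq:nik} gives
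\begin{equation}\label{eq:A}
A:=\sup_{\|\om\|\le r}|\hat\ell(\om)|w(\om)\le L^C\bigl(\|T\ell\|_{\rho,S}+e^{-L^2}\bigr).
\end{equation}
Fix $\eb$ with $\|\eb\|=1$. The values of $\langle\eb,\xb\rangle$ on $X$ lie in an interval $[s_0-a,s_0+a]$. By \eqref{eq:type} and \eqref{eq:green}, the entire function $G(z)=e^{-\irm s_0z}\hat\ell(z\eb)$ satisfies
\[
\log|G(z)|\le C\log L+mg_r(z)+a|\Im z|.
\]
The function $\log|G|-u-mg_r$ is subharmonic on $\C\setminus([-r,r]\cup\Gamma)$ by (i), and it is bounded above by (ii). It is at most $\log A+\lambda+\Delta$ on $[-r,r]$ by (iii), and at most $C\log L+\Delta$ on $\Gamma$ by (ii). We apply (P1) and evaluate at $z=\|\om\|$ with $\eb=\om/\|\om\|$. This yields
\begin{equation}\label{eq:cont}
|\hat\ell(\om)|w(\om)\le L^Ce^{\psi(\|\om\|)+\Delta}\bigl(A+e^{-\lambda}\bigr),\qquad r^p\le\|\om\|^p\le L^2.
\end{equation}

If $\om\notin S$, then $\|\om\|\ge(1+c\epsilon)r$, and we have
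\[
\psi(\|\om\|)\le\beta L-c\,\epsilon^{3/2}L.
\]
For $\beta=0$ this is (iv). For $\beta>0$ it follows from (iii), since $\beta r^p=\beta L-\beta\epsilon L$. Now square \eqref{eq:cont} and integrate over $\{\|\om\|^p\le L^2\}\setminus S$. This set has volume at most $L^C$, and $\rho\le L^Cw^2$ on it. Use \eqref{eq:tail} for $\|\om\|^p>L^2$. By \eqref{eq:A} and \eqref{eq:scales}, we obtain
\[
\|T\ell\|_{\rho,S^c}\le N^\beta e^{-c\epsilon^{3/2}L}\bigl(\|T\ell\|_{\rho,S}+e^{-\lambda}\bigr).
\]
For large $N$ it follows from \eqref{eq:samp} that
\[
\|T\ell\|_\rho\le\sqrt{\Lambda_0}\,N^\beta\|T\ell\|_{\rho,S}+N^\beta e^{-\lambda}
\le\Lambda\|T\ell\|_{\rho_N}+2N^\beta e^{-\lambda}.
\]
Lemma~\ref{lem:dual} gives $E_N(\Lambda)\le2N^\beta e^{-\lambda}$, and \eqref{eq:scales} completes the proof.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $r^p=(1+\epsilon)L$.

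\emph{Step 1: an entire function.} We find $\lambda,\Delta$ obeying \eqref{eq:scales}, a point $t_0\in[r,Cr]$ and an entire function $G$ such that
\begin{align}
|G(z)|&\le(1+|z|)^3e^{a|\Im z|}&&(z\in\C),\label{eq:G1}\\
|G(t)|e^{-|t|^p/2}&\le e^{-\lambda}&&(-r\le t\le r),\label{eq:G2}\\
|G(t_0)|e^{-t_0^p/2}&\ge L^{-C}N^\beta e^{-\lambda-\Delta}.\label{eq:G3}
\end{align}

If $p<1$, take $n=\lceil(1+\beta)L\rceil$, $t_0=r+en/a$, $\lambda=t_0^p/2+\beta L$ and $\Delta=0$. Then $t_0^p=r^p+O(L^{2-1/p})=L+O(\epsilon L)$. So \eqref{eq:scales} holds and $\lambda\le n$. With $\sinc z=(\sin z)/z$, let $G(z)=\sinc^n(a(z-t_0)/n)$. This function is bounded by $e^{a|\Im z|}$ on $\C$ and by $e^{-n}$ on $[-r,r]$, and $G(t_0)=1$. The three inequalities follow.

If $p\ge1$, take $u,\lambda,\Delta,t_0$ from Lemma~\ref{lem:barrier}. By (i) there is $\eta_0=L^{-C}$ such that the subharmonic function $\Phi(z)=2u(t_0+\eta_0z)-2u(t_0)$ oscillates by at most $1$ on every unit disc. Let $\chi_0$ be a fixed smooth cutoff, supported in the unit disc and equal to $1$ near $0$. Theorem~\ref{thm:horm} gives a solution of $\bar\partial v=z^{-1}\bar\partial\chi_0$, which is holomorphic near $0$. The function $G_0=\chi_0-zv$ is entire and satisfies
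\[
G_0(0)=1,\qquad\int_\C|G_0|^2e^{-\Phi}(1+|z|^2)^{-3}\le C.
\]
The mean value inequality on unit discs gives $|G_0(z)|\le C(1+|z|)^3e^{\Phi(z)/2}$. Hence $G_1(z)=e^{u(t_0)}G_0((z-t_0)/\eta_0)$ satisfies
\[
G_1(t_0)=e^{u(t_0)},\qquad|G_1(z)|\le L^C(1+|z|)^3e^{u(z)}.
\]
By (ii) and (iii), dividing $G_1$ by a large fixed power of $L$ gives the required $G$.

\emph{Step 2: a functional supported in $X$.} Choose $\xb_\pm\in\overline X$ with $\|\xb_+-\xb_-\|_*=D$. Let $\xb_0$ be their midpoint and $\vb=(\xb_+-\xb_-)/D$. Choose $\eb$ with $\|\eb\|=\langle\eb,\vb\rangle=1$. Fix a smooth probability density $\chi$ with compact support in $X$, and write $\hat\chi(\om)=\int e^{\irm\langle\om,\xb\rangle}\chi(\xb)\,d\xb$. With
\[
\eta=L^{-1-1/p},\qquad j=\lceil\epsilon L\rceil,\qquad j'=j+d+4,
\]
define
\[
F(\om)=G(t)\Bigl(\frac tr\Bigr)^je^{\irm(1-\eta)\langle\om,\xb_0\rangle}\,\hat\chi\Bigl(\frac{\eta\om}{j'}\Bigr)^{j'},\qquad t=(1-\eta)\langle\om,\vb\rangle.
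\]
By \eqref{eq:G1} and Theorem~\ref{thm:PW}, the product of the first three factors is the Fourier transform of a distribution supported in $(1-\eta)[\xb_-,\xb_+]$. By convexity, the last factor is the transform of a probability measure with compact support in $\eta X$. So $F$ is the transform of a distribution $h$ supported in $(1-\eta)\overline X+\eta X\subset X$.

We have $|t|\le\|\om\|$ and $|\hat\chi(\om)|\le C/(1+\|\om\|)$. Therefore $|F(\om)|\le(Cj'/\eta)^{j'}(1+\|\om\|)^{-d-1}$. By Fourier inversion $h$ is a function, and
\begin{equation}\label{eq:h}
\|h\|_{L^\infty}\le e^{C\epsilon L\log L}.
\end{equation}

Let $B=\{\|\om\|^p\le L+\sqrt L\}$. On $B$ we have $|t|/r\le1-c\epsilon$, so \eqref{eq:G2} and $|\hat\chi|\le1$ give
\begin{equation}\label{eq:small}
|F(\om)|w(\om)\le e^{-\lambda-c\epsilon^2L},\qquad\om\in B.
\end{equation}
At $\om_0=t_0\eb/(1-\eta)$ we have $t=t_0\ge r$ and $\|\om_0\|^p=t_0^p+O(1)$. The last factor of $F$ has modulus at least $1-C\eta\|\om_0\|\ge1/2$ there. By \eqref{eq:G3},
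\begin{equation}\label{eq:large}
|F(\om_0)|w(\om_0)\ge L^{-C}N^\beta e^{-\lambda-\Delta}.
\end{equation}
For cosine features we need $h$ to be real. The transforms of $\Re h$ and $\Im h$ are bounded by $(|F(\om)|+|F(-\om)|)/2$, so both satisfy \eqref{eq:small}. One of them satisfies \eqref{eq:large} with a larger $C$, and we replace $h$ by that one.

Put $\ell(f)=\int_Xfh$, so that $\hat\ell=F$, and let $Q\in\mathcal Q$ be the cube containing $\om_0$. By \eqref{eq:nik}, \eqref{eq:h} and \eqref{eq:large},
\begin{equation}\label{eq:pop}
\|T\ell\|_{\rho,Q}\ge L^{-C}N^\beta e^{-\lambda-\Delta}.
\end{equation}

\emph{Step 3: the target.} Define $f_N$ by \eqref{eq:rep} with $\alpha=\overline{T\ell}\,\one_Q/\|T\ell\|_{\rho,Q}$. It does not depend on the sample, $\|f_N\|_{\Fc(\rho)}\le1$, and $\ell(f_N)=\|T\ell\|_{\rho,Q}$.

By \eqref{eq:tail}, all $\om_k$ lie in $B$, except with probability $L^Ce^{-\sqrt L}$. By \eqref{eq:small}, the expectation of $\|\one_BT\ell\|^2_{\rho_N}$ is at most $L^Ce^{-2\lambda-2c\epsilon^2L}$. Markov's inequality now shows that, with probability at least $1-e^{-\sqrt L/2}$,
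\[
\|T\ell\|_{\rho_N}\le L^Ce^{\sqrt L/2}e^{-\lambda-c\epsilon^2L}.
\]
On this event, \eqref{eq:pop} and \eqref{eq:scales} give
\begin{equation}\label{eq:ratio}
\Lambda\|T\ell\|_{\rho_N}=o\bigl(\|T\ell\|_{\rho,Q}\bigr).
\end{equation}
Every $\cb$ with $\|\cb\|_2\le\Lambda/\sqrt N$ therefore satisfies
\[
\|f_N-f^\sharp_\cb\|_{L^1}\ge\frac{\|T\ell\|_{\rho,Q}-\Lambda\|T\ell\|_{\rho_N}}{\|h\|_{L^\infty}}\ge N^\beta e^{-\lambda-C\epsilon L\log L}.
\]
By \eqref{eq:scales}, the right side is at least $N^{-\kappa(L)-L^{-c_0}}$ for large $N$.
\end{proof}

Three remarks describe the scope of the theorem.

\begin{remark}
The coefficient function of $f_N$ is supported where $\|\om\|\le CL^{1/p}$, so $M\le CL^{1/p}$ for this target. The additional moment condition in \eqref{eq:CLZ} therefore cannot improve the exponent. For $p<1$, the exponent $1/2$ in \eqref{eq:CLZ} is optimal among approximants with polynomially bounded weights.
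\end{remark}

\begin{remark}
Convexity was used only in part (b), so part (a) holds on every bounded open set. The exponent does not depend on $d$, $m$ or $q$, but the threshold for $N$ does. Theorem~\ref{thm:main} is asymptotic, whereas Proposition~\ref{prop:general} holds for every $N$.
\end{remark}

\begin{remark}
The bound on the weights is what a penalized solver needs. Suppose that a PDE has a solution $f\in\Fc(\rho)$ and a residual loss $\mathcal L$ with $c\|v-f\|_{H^1}^2\le\mathcal L(v)\le C\|v-f\|_{m,q}^2$ for smooth $v$. Let $\hat\cb$ minimize $\|\cb\|_2^2+\lambda_1\mathcal L(f_\cb^\sharp)$, where $\lambda_1>0$. Comparison with the best vector in \eqref{eq:E} gives, for every $\Lambda$,
\[
\|f-f^\sharp_{\hat\cb}\|_{H^1}\le C\Bigl(E_N(\Lambda)+\frac\Lambda{\sqrt{N\lambda_1}}\Bigr)\|f\|_{\Fc(\rho)}.
\]
\end{remark}

\section{Examples}\label{sec:ex}
We evaluate the exponent for two standard kernels and then turn to product features. Here $\diam X$ is the Euclidean diameter, and all rates hold with probability tending to one.

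\subsection{Gaussian Kernel}
Let $\om\sim\mathcal N(0,\sigma^2\mathbf I_d)$. Then $p=2$, $\gamma=1$ and $D=\sqrt2\,\sigma\diam X$. Integration by parts gives $I(x)=x\sqrt{x^2-1}-\arcosh x$. Substituting $x=\cosh(s/2)$ in \eqref{eq:tau}, we find
\[
\tau=\inf_{s>0}\frac{4\beta+\sinh s}s=\cosh s_\beta,\qquad\text{where }s_\beta\cosh s_\beta-\sinh s_\beta=4\beta.
\]
The exponent is
\[
\kappa(\log N)=\frac\tau4\log\frac{8\tau^2\log N}{(e\sigma\diam X)^2}+\frac14-\beta.
\]
For weights of Monte Carlo size we have $\beta=0$ and $\tau=1$. The $H^1$ error is then $N^{-(1/4+o(1))\log\log N}$, where \eqref{eq:CLZ} gives $\sqrt{\log N/N}$. Allowing $\|\cb\|_2=O(1)$, which is $\beta=1/2$, multiplies the leading term of the exponent by $\tau\approx2.73$. For $\beta=0$ the formula exceeds $1/2$ only when $\log N>e^3(\sigma\diam X)^2/8$, so the gain appears late when $\sigma\diam X$ is large.

\subsection{Rational Quadratic Kernel}
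The kernel $(1+\|\xb-\xb'\|_2^2/\sigma^2)^{-\nu}$ with $\nu>d/2$ has spectral density proportional to $s^{\nu-d/2}K_{\nu-d/2}(s)$, where $s=\sigma\|\om\|_2$ and $K_{\nu-d/2}$ is the modified Bessel function of the second kind. Thus \eqref{eq:rho} holds with $p=1$, and $D=\diam X/\sigma$.

For $\beta=0$ we have $\mu=\tanh(\pi D/2)$. The inverse of $x\mapsto t=\arctan y(x)$ is $x=(\sin^2t+\mu^2\cos^2t)^{-1/2}$. Integrating this inverse in \eqref{eq:k1} gives
\[
\kappa=\frac1\pi\int_0^{\pi/2}\frac{dt}{\sqrt{\sin^2t+\mu^2\cos^2t}}
=\frac1\pi\,\mathsf K\Bigl(\sech\frac{\pi\diam X}{2\sigma}\Bigr),
\]
where $\mathsf K$ is the complete elliptic integral of the first kind as a function of its modulus. The exponent decreases from $\infty$ to $1/2$ as the domain grows.

\subsection{Product Features}
The networks proposed in \cite{CLZ} have the form
\[
\sum_{k=1}^{N_1}\sum_{l=1}^{N_2}c_{kl}\,\varphi_1(\xb_1,\theta_k)\varphi_2(\xb_2,\theta'_l)\quad\text{on }X_1\times X_2,
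\]
where the two families are sampled independently from $\rho_1$ and $\rho_2$. The $N=N_1N_2$ product features are dependent. Let $E^\otimes(\Lambda_0)$ be the error \eqref{eq:E} of this network in $H^m(X_1\times X_2)$, over the unit ball of $\Fc(\rho_1\otimes\rho_2)$.

\begin{corollary}\label{cor:product}
Let each pair $(X_i,\rho_i)$ satisfy the assumptions of Theorem~\ref{thm:main}, with exponent $\kappa_i$ at $\beta=0$, and let $\Lambda_0>1$. As $N_1,N_2\to\infty$, with probability tending to one,
\[
E^\otimes(\Lambda_0)=\max_{i=1,2}N_i^{-\kappa_i(\log N_i)+o(1)}.
\]
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:dual} does not use independence. For the upper bound we apply it in $H^m(X_1)\otimes H^m(X_2)$, which embeds in $H^m(X_1\times X_2)$. Let $\hat\rho_i$ be the empirical measures, and let $E_i$ be the $H^m$ error of the $i$th factor with $\Lambda=\sqrt{\Lambda_0}$. For $\|\ell\|\le1$, the functional $\ell(\cdot\otimes\varphi_2)$ has norm at most $\|\varphi_2\|_{H^m}$, and similarly in the other variable. Applying Lemma~\ref{lem:dual} in each variable in turn, with Minkowski's inequality, gives
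\[
\|T\ell\|_{\rho_1\otimes\rho_2}\le\Lambda_0\|T\ell\|_{\hat\rho_1\otimes\hat\rho_2}+CE_1+\sqrt{\Lambda_0}\,E_2\Bigl(\int\|\varphi_1\|^2_{H^m}\,d\hat\rho_1\Bigr)^{1/2}.
\]
The last integral stays bounded by the law of large numbers, so Theorem~\ref{thm:main}(a) gives the upper bound.

For the lower bound take $\ell=\ell_1\otimes\ell_2$, where $\ell_1$ is the functional constructed in the proof of part (b) and $\ell_2$ is integration over $X_2$. The population and empirical norms of $T\ell$ both factorize. Moreover, $\|T\ell_2\|_{\rho_2}$ is a positive constant and $\|T\ell_2\|_{\hat\rho_2}\le|X_2|$. By duality, \eqref{eq:h}, \eqref{eq:pop} and \eqref{eq:ratio}, we get $E^\otimes(\Lambda_0)\ge N_1^{-\kappa_1(\log N_1)-o(1)}$. The same argument applies with the factors exchanged.
\end{proof}

For complex features with Gaussian factors and $N_1=N_2=\sqrt N$, the error is $N^{-(1/8+o(1))\log\log N}$. Drawing $N$ independent frequencies from the anisotropic Gaussian $\rho_1\otimes\rho_2$ keeps the separate scales and doubles the leading term of the exponent.

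\section{Conclusions}\label{sec:end}
We have determined, up to a factor $N^{o(1)}$, how well Fourier features drawn from a density satisfying \eqref{eq:rho} approximate their RKHS in Sobolev norms with polynomially bounded output weights. The Monte Carlo exponent is correct for $p<1$. It improves by a fixed amount at $p=1$, and by an unbounded amount for $p>1$.

Several questions are left open. The theorem does not cover densities with polynomial tails, such as those of the Mat\'ern and Laplace kernels, although Proposition~\ref{prop:general} applies to them. We have also kept the dimension and the bandwidth fixed as $N$ grows. Finally, a complete analysis of a solver must include the error caused by using finitely many collocation points.

\appendix
\section{Some Useful Inequalities and Classical Results}

\begin{theorem}[Bernstein inequality in Hilbert space \cite{PS}]\label{thm:bern}
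Let $Z_1,\dots,Z_N$ be independent copies of a random element $Z$ of a separable Hilbert space, with $\|Z\|\le B$ almost surely and $\mathbb E\|Z\|^2\le s^2$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1N\sum_{k=1}^NZ_k-\mathbb EZ\Bigr\|\le\frac{4B\log(2/\delta)}N+\sqrt{\frac{2s^2\log(2/\delta)}N}.
\]
\end{theorem}

The next statement is the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}, applied to the empirical Gram matrix of an orthonormal basis as in \cite{CDL}.

\begin{theorem}\label{thm:chern}
Let $\mathcal V$ be an $n$-dimensional space of functions with $\sup|v|^2\le K\|v\|_\rho^2$ for all $v\in\mathcal V$, and let $0<\eta<1$. With probability at least $1-n\exp(-\eta^2N/(2K))$, all $v\in\mathcal V$ satisfy $\|v\|_{\rho_N}^2\ge(1-\eta)\|v\|^2_\rho$.
\end{theorem}

\begin{theorem}[{H\"ormander \cite[Theorem 4.4.2]{HSCV}}]\label{thm:horm}
Let $\Phi$ be subharmonic on $\C$ and let $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial v=g$ has a distributional solution with
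\[
\int_\C|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\C|g|^2e^{-\Phi}.
\]
\end{theorem}

\begin{theorem}[{Paley--Wiener--Schwartz \cite[Theorem 7.3.1]{HPDO}}]\label{thm:PW}
An entire function on $\C$ that is bounded by $C(1+|z|)^ne^{a|\Im z|}$ for some $C$ and $n$ is the Fourier transform of a distribution supported in $[-a,a]$.
\end{theorem}

\end{document}
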